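# BEST RATES OF NORMALIZED CONVERGENCE FOR SOLUTION SETS IN CONVEX STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## FOREWORD

The whole solution set of a convex stochastic program on a convex body in $R^n$, $n\ge2$, is estimated in the Hausdorff metric from $s$ observations. The integrands are 1-Lipschitz, and the objective grows away from the solution set at least as $c\cdot\mathrm{dist}^\gamma$. Empirical $\varepsilon$-optimal sets can have an error of order $s^{-1/(2\gamma)}$ however $\varepsilon$ is chosen. We find the limits for arbitrary estimators. For $\gamma=1$ and $c<1$ the best convergence is geometric, with factor exactly $(1-c)^{1/(n-1)}$. For $\gamma>1$ and solution sets containing a ball of fixed radius, the best worst-case error has order $(\log s/s)^{1/(\gamma-1)}$, and its exact constant is found for estimators that cover the solution set. Unbounded Lipschitz constants and thin solution sets are also treated.

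## CONTENTS

1. Introduction
2. Definitions, an example
3. Tilted approximate programs
4. Sharp minima, the factor of geometric convergence
5. Solid solution sets, the exact constant
6. Arbitrary solution sets, the rate of convergence

## 1. Introduction

Ermoliev and Norkin [6] proved that, for fixed $\varepsilon>0$, the empirical $\varepsilon$-optimal sets of a convex Lipschitz stochastic program are normalized convergent in the Hausdorff metric, with error of order $s^{-1/2}$. For the exact solution set their Theorem 4.14 gives one-sided convergence without a rate. We ask how far this second statement can be improved.

Under growth of order $\gamma$, shrinking $\varepsilon$ does not in general give an error below $s^{-1/(2\gamma)}$. One can do much better by adding small linear terms to the empirical objective. The reason is that almost every observed convex function is affine on the true solution set. A suitable linear term therefore cancels all the noise on that set at once.

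The main results are lower bounds for all estimators, together with estimators that attain them. For 1-Lipschitz integrands in dimension $n\ge2$ they say the following.

- Under linear growth with constant $c<1$, the best error is $(1-c)^{s/(n-1)+o(s)}$ (Theorem 4.7).
- Under quadratic growth with constant $c$, a solution set containing a ball of fixed radius can be covered with error $(1+o(1))(n-1)\log s/(cs)$. No smaller constant can be guaranteed. Theorem 5.8 gives the constant for every $\gamma>1$.
- For $\gamma>1$ and $c$ not too large, the best worst-case error over all solution sets has order $s^{-1/(2(\gamma-1))}$. The much smaller order $(\log s/s)^{1/(\gamma-1)}$ becomes attainable as soon as the inradius of the solution set is of larger order than this (Theorem 6.9).

If only the second moment of the Lipschitz constant is bounded, as in [6], the best worst-case error for $\gamma>1$ has order $(\log s/s)^{1/(2(\gamma-1))}$. The logarithm cannot be removed.

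## 2. Definitions, an example

Let $X\subset R^n$, $n\ge2$, be a compact convex set with nonempty interior and diameter $D$. The norm $|\cdot|$ is Euclidean and $B$ is the closed unit ball. Consider the program

$$\text{minimize}\quad F(x)=Ef(x,\theta),\qquad x\in X,$$

with optimal value $F^*$ and solution set $X^*$. Write $d(x)=\mathrm{dist}(x,X^*)$. For iid observations $\theta_1,\theta_2,\dots$ put

$$F_s(x)=\frac1s\sum_{k=1}^s f(x,\theta_k),\qquad X^*_{\varepsilon s}=\{x\in X\mid F_s(x)\le\min_XF_s+\varepsilon\}.$$

As in [6], $\Delta(K,K')=\sup_{x\in K}\mathrm{dist}(x,K')$ and $\rho_H(K,K')=\max(\Delta(K,K'),\Delta(K',K))$.

Fix $\gamma\ge1$, $c>0$ and $p\in[2,\infty]$, and put $\beta=1-1/p$. We use two assumptions.

**L.** The integrand is integrable in $\theta$, and is convex and $L(\theta)$-Lipschitz in $x\in X$, with $\|L\|_{L^p}\le1$.

**G.** $F(x)-F^*\ge c\,d(x)^\gamma$ for all $x\in X$.

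For $p=2$, the condition on $L$ is that of assumption C in [6], up to scaling.

Let $\mathcal P=\mathcal P(\gamma,c,p)$ be the class of programs on $X$ satisfying L and G. Let $\mathcal P_b$ consist of those for which $X^*$ contains a ball of radius $b$. A set is *$b$-round* if it equals $K+bB$ for a nonempty compact convex $K$. Let $\mathcal P_b^\circ\subset\mathcal P_b$ consist of the programs with $b$-round $X^*$.

An *estimator* assigns a nonempty compact set $\hat X_s\subset R^n$ to the observed functions $f(\cdot,\theta_1),\dots,f(\cdot,\theta_s)$ in a measurable way. Our lower bounds remain valid if it is also given the integrand and the $\theta_k$ themselves. The next definition is the uniform version of Definition 2.1 of [6].

**Definition 2.1.** An estimator *has the rate* $\nu_s\to+\infty$ on classes $\mathcal Q_s$ of programs if, for some distribution function $H$,

$$\liminf_{s\to\infty}\ \inf_{\mathcal Q_s}P\{\nu_s\rho_H(\hat X_s,X^*)<t\}\ge H(t)\qquad\forall\,t\in R^1 .$$

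Such a rate is *best* if every rate of every estimator on $\mathcal Q_s$ is $O(\nu_s)$.

The usual two-sided estimator is $X^*_{\varepsilon s}$ with $\varepsilon=\varepsilon_s\to0$. See Chernozhukov, Hong and Tamer [4] and, for Fréchet means, Blanchard and Jaffe [2]. Under L and G, a choice with $\sqrt s\,\varepsilon_s\to\infty$ gives an error $O(\varepsilon_s^{1/\gamma})$. Errors of order $s^{-1/2}$ are known for special structures, such as moment inequalities [4] and linear programs with a random right-hand side [8].

More is known about approaching a single solution. For $\gamma>1$ the order $s^{-1/(2(\gamma-1))}$ is familiar from upper bounds, up to logarithms [11], and from lower bounds for stochastic oracles [14]. Shapiro and Homem-de-Mello [16] showed that a unique sharp minimum is eventually found exactly. For piecewise linear programs with finitely many scenarios they showed that the empirical solutions eventually form a face of $X^*$. Such results do not recover all of a non-singleton $X^*$. To our knowledge, the factor in Theorem 4.7 and the rate and constant in Theorem 5.8 are new.

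We first show what the sets of [6] cannot do, even if $\varepsilon$ is chosen with knowledge of both the sample and $X^*$.

**Example 2.2.** Let $X=2B$, let $\theta=\pm1$ with equal probabilities, and let

$$f(x,\theta)=\frac{\mathrm{dist}(x,B)^\gamma+\theta x_1}{\gamma+1}.$$

This program belongs to $\mathcal P(\gamma,1/(\gamma+1),\infty)$ and has $X^*=B$. If $m$ is the mean of $\theta_1,\dots,\theta_s$, then

$$\rho_H(X^*_{\varepsilon s},X^*)\ge|m|^{1/\gamma}\qquad\forall\,\varepsilon\ge0 .$$

The right side has order $s^{-1/(2\gamma)}$ by the central limit theorem.

**Proof.** We may suppose that $m>0$ and that the distance is less than 1. Then $X^*_{\varepsilon s}$ contains a point with $x_1>0$, at which $F_s>0$. Hence it contains every point with $F_s\le0$, including $(-1-m^{1/\gamma},0,\dots,0)$. ■

## 3. Tilted approximate programs

For $v\in R^n$ and $\tau>0$ put

$$X_s(v)=\operatorname*{argmin}_{x\in X}\,\bigl(F_s(x)-\langle v,x\rangle\bigr),\qquad U_s(\tau)=\bigcup_{|v|\le\tau}X_s(v).$$

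For smooth unconstrained problems, $U_s(\tau)$ is the estimator of [4] applied to the first-order conditions.

Let $Z_s(\tau)$ be a set of largest inradius among the $X_s(v)$, $|v|\le\tau$. These sets have disjoint interiors, because $\nabla F_s=v$ inside $X_s(v)$. So if one of them has an interior point, the largest inradius is attained by finitely many $v$, and we take the lexicographically first. Otherwise put $Z_s(\tau)=X_s(0)$.

The next lemma combines two known ideas. One is the constancy of subgradients on a solution set (Mangasarian [12]). The other is the splitting of an integrand into a linear part and a nonnegative part (Carmon, Livni and Yehudayoff [3]).

**Lemma 3.3.** Assume L and fix $x^*\in X^*$. There is a random vector $g(\theta)$ with $|g|\le L$ and mean $g_0$ such that, almost surely,

$$f(x,\theta)-f(z,\theta)\ge\langle g(\theta),x-z\rangle,\qquad\langle g_0,x-z\rangle\ge0\qquad\forall\,x\in X,\ z\in X^*. \tag{1}$$

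The function

$$R(x,\theta)=f(x,\theta)-f(x^*,\theta)-\langle g(\theta)-g_0,x-x^*\rangle$$

is almost surely convex, nonnegative and $(2L+|g_0|)$-Lipschitz on $X$, and zero on $X^*$. Its mean is $F-F^*$. Moreover $|g_0|\le1$, and $g_0=0$ if $X^*$ has an interior point.

**Proof.** Extend $f$ to $R^n$ by $\min_{y\in X}(f(y,\theta)+L(\theta)|x-y|)$. Optimality gives $g_0\in\partial F(x^*)$ with $\langle g_0,x-x^*\rangle\ge0$ on $X$. For a finite integrable convex integrand, each subgradient of the expectation is the expectation of a measurable selection of subgradients [15]. Thus $g_0=Eg$ with $g(\theta)\in\partial f(x^*,\theta)$. Now

$$F(x)-F^*=E\bigl[f(x,\theta)-f(x^*,\theta)-\langle g,x-x^*\rangle\bigr]+\langle g_0,x-x^*\rangle .$$

The bracket and the last term are nonnegative on $X$. Hence at each point of $X^*$ both vanish almost surely. By continuity and separability, they almost surely vanish on all of $X^*$. This proves (1), and the other statements follow directly. ■

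Let $R_s$ and $\xi_s$ be the sample means of $R(\cdot,\theta_k)$ and $g(\theta_k)-g_0$. Then

$$F_s(x)=F_s(x^*)+\langle\xi_s,x-x^*\rangle+R_s(x),\qquad E|\xi_s|^2\le1/s .$$

In particular $X_s(\xi_s)=\{R_s=0\}\supset X^*$. If $x\in X_s(v)$ and $z$ is its projection on $X^*$, then $R_s(x)\le\langle v-\xi_s,x-z\rangle$. Therefore

$$|\xi_s|\le\tau\quad\Longrightarrow\quad X^*\subset U_s(\tau)\subset\{x\in X\mid R_s(x)\le2\tau d(x)\}. \tag{2}$$

Put $S_r=\{x\in X\mid d(x)=r\}$. Convexity of $R_s$ along $[z,x]$ gives

$$R_s>2\tau r\ \text{ on }S_r\quad\Longrightarrow\quad\{R_s\le2\tau d\}\subset\{d<r\}. \tag{3}$$

An ordinary net of $S_r$ at scale $r$ can have about $r^{-(n-1)}$ points, which would give wrong constants below. The following lemma halves this exponent. The exponent $(n-1)/2$ goes back to Dudley [5], and the lemma is a variant of the coverings by Macbeath regions in [1]. We include a proof.

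**Lemma 3.4.** For $0<r\le D$ and $0<\eta<1$ there is a set $Y\subset S_r$ with

$$\#Y\le C(n,D)\,\eta^{-n}r^{-(n-1)/2}$$

such that, for each $x\in S_r$, some $y\in Y$ lies within $\eta r$ of $\mathrm{conv}(X^*\cup\{x\})$.

**Proof.** Let $O=\{x\in R^n\mid d(x)<2r\}$. Every bounded open convex set has a self-concordant barrier $\Psi$ whose parameter $\vartheta$ depends only on $n$. Its Hessian is positive definite. With $\|u\|_x^2=\langle\nabla^2\Psi(x)u,u\rangle$, the following hold for $x\in O$ ([13], Theorems 2.1.1 and 2.5.1, Proposition 2.3.2):

- (a) if $\|w-x\|_x<1$, then $w\in O$;
- (b) if $\|w-x\|_x\le1/2$, then $\frac12\|\cdot\|_x\le\|\cdot\|_w\le2\|\cdot\|_x$;
- (c) $\langle\nabla\Psi(x),w-x\rangle\le\vartheta$ for all $w\in O$.

For $y\in S_r$ let $E_y=\{w\mid\|w-y\|_y\le\eta/12\}$. If $w\in E_y$, then $y\pm2(w-y)\in O$ by (a). Convexity of $d$ then places $w$ in the shell $M=\{r/2\le d\le3r/2\}\subset R^n$.

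The shell has volume at most $Cr$ by Steiner's formula. On it $|\nabla\Psi|\le2\vartheta/r$ by (c). Since $\nabla\Psi$ is injective, the Cauchy–Schwarz inequality and a change of variables give

$$\int_M\sqrt{\det\nabla^2\Psi}\le\bigl(\mathrm{vol}\,M\cdot\mathrm{vol}\,\nabla\Psi(M)\bigr)^{1/2}\le Cr^{-(n-1)/2}.$$

By (b), each $E_y$ contributes at least $(\eta/24)^n\,\mathrm{vol}\,B$ to this integral. Hence a maximal set $Y\subset S_r$ with pairwise disjoint $E_y$ has the required size.

For $x\in S_r$, maximality gives $y\in Y$ with $E_x\cap E_y\ne\emptyset$. Applying (b) twice at a common point gives $\|\cdot\|_x\le4\|\cdot\|_y$, so $\|y-x\|_x\le5\eta/12$. By (a), $w=x+(2/\eta)(y-x)\in O$. Thus $y=(1-\eta/2)x+(\eta/2)w$. Replacing $w$ by its projection on $X^*$ moves this point by at most $\eta r$. ■

**Lemma 3.5.** Let $\gamma>1$ and put $\omega(\tau)=(16\tau/c)^{1/(\gamma-1)}$. There is a constant $C_1$ such that, with $\sigma_s=C_1(\log s/s)^\beta$, the following hold on an event whose probability tends to 1 uniformly on $\mathcal P$.

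1) $X^*\subset\{R_s=0\}\subset X^*+\omega(\sigma_s)B$.

2) For all $\tau\ge\max(\sigma_s,|\xi_s|)$, we have $X^*\subset U_s(\tau)\subset X^*+\omega(\tau)B$.

3) For such $\tau$, if $X^*$ contains a ball of radius $\omega(\tau)$, then $Z_s(\tau)=\{R_s=0\}$.

**Proof.** Take $C_1\ge1$. Consider the values $\sigma=2^i\sigma_s$, $i\ge3$, for which $S_r\neq\emptyset$, where $r=(\sigma/c)^{1/(\gamma-1)}$. Since $F$ is 1-Lipschitz, G gives $\sigma\le1$. So there are $O(\log s)$ such values. For each, take the set $Y$ of Lemma 3.4 with $\eta=\sigma/20$. Together these sets have at most $s^{C_2}$ points, with $C_2$ independent of $C_1$.

For $y\in Y$ the variable $W=R(y,\theta)/r$ satisfies $W\ge0$, $EW\ge\sigma$ and $\|W\|_{L^p}\le3$. Hölder's inequality gives $EW^2\le3^{1/\beta}(EW)^{2-1/\beta}$. The Chernoff bound, with $e^{-u}\le1-u+u^2/2$ for $u\ge0$, yields

$$P\{R_s(y)\le\sigma r/2\}\le\exp\Bigl(-\frac{s(EW)^2}{8EW^2}\Bigr)\le\exp\Bigl(-\frac{s\sigma^{1/\beta}}{72}\Bigr)\le s^{-C_1/72}.$$

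Choose $C_1>72C_2$. Then with probability tending to 1 none of these events occurs. By Chebyshev's inequality we may also assume that the sample mean of $L$ is at most 2, so that $R_s$ is 5-Lipschitz.

For $x\in S_r$ we have $R_s\le R_s(x)$ on $\mathrm{conv}(X^*\cup\{x\})$. Hence, for a suitable $y\in Y$,

$$R_s(x)\ge R_s(y)-5\eta r>\sigma r/4 .$$

Given $\tau\ge\sigma_s$, choose $\sigma=2^i\sigma_s\in[8\tau,16\tau)$. Then (3), which also holds for empty $S_r$, shows that $\{R_s\le2\tau d\}\subset X^*+\omega(\tau)B$. This proves 1) and, with (2), proves 2).

For 3), let $|v|\le\tau$ and $v\ne\xi_s$. On the interior of $X^*$ the function $F_s-\langle v,\cdot\rangle$ is affine and nonconstant. So the convex set $X_s(v)$ misses this interior, and a hyperplane separates it from $X^*$. By 2), it lies in a slab of width $\omega(\tau)$. Its inradius is therefore smaller than that of $X_s(\xi_s)\supset X^*$. ■

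## 4. Sharp minima, the factor of geometric convergence

Our two main lower bounds use a body with many small caps. Each observation removes some caps at random, while one hidden cap is never removed. Independent random caps were used by Feldman [7] to show that empirical minimization can overfit. Here they bound the accuracy of every estimator, through the following fact.

**Lemma 4.6.** Let $j$ be uniform on $\{1,\dots,N\}$, and let $m\ge0$ be an independent random integer. Given $j$ and $m$, let $T_1,\dots,T_m$ be independent random sets. Each omits $j$ and contains every other index independently with probability $q<1$. Then any guess of $j$ from $m,T_1,\dots,T_m$, possibly randomized, is correct with probability at most

$$E\min\{1,\;N^{-1}(1-q)^{-m}\}.$$

**Proof.** The likelihood is the same for all indices outside $\bigcup_kT_k$ and is zero for the others. So the posterior law of $j$ is uniform on the former. Given $m$, their number is $1+N'$, where $N'$ is binomial with parameters $N-1$ and $(1-q)^m$. Finally, $E[(1+N')^{-1}\mid m]\le N^{-1}(1-q)^{-m}$. ■

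**Theorem 4.7.** Let $\mathcal P=\mathcal P(1,c,\infty)$ with $0<c<1$, and put

$$a_*=(1-c)^{1/(n-1)} .$$

1) For $\hat X_s=U_s(s^{-1/4})$ and every $a>a_*$,

$$\sum_s\ \sup_{\mathcal P}P\{X^*\not\subset\hat X_s\ \text{ or }\ \rho_H(\hat X_s,X^*)\ge a^s\}<\infty .$$

In particular, $\limsup_s\rho_H(\hat X_s,X^*)^{1/s}\le a_*$ almost surely for every program in $\mathcal P$.

2) For every estimator and every $0<a<a_*$ there is a program in $\mathcal P$, not depending on $s$, for which almost surely $\rho_H(\hat X_s,X^*)\ge a^s$ for all large $s$.

**Proof.** 1) We may take $a<1$ and $s$ large. Put $\tau=s^{-1/4}$ and $r=a^s$. By Hoeffding's inequality, $\sup_{\mathcal P}P\{|\xi_s|>\tau\}$ is summable. Take $Y$ from Lemma 3.4 with $\eta=\tau$.

Suppose that $|\xi_s|\le\tau$, so that $X^*\subset\hat X_s$, and that $\rho_H(\hat X_s,X^*)\ge r$. By (2) and (3), $R_s(x)\le2\tau r$ for some $x\in S_r$. Since $R_s$ is convex and 3-Lipschitz, $R_s(y)\le5\tau r$ for some $y\in Y$.

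Fix $y\in Y$ and let $z$ be its projection on $X^*$. Put

$$V=\langle g(\theta),y-z\rangle/r,\qquad W=(f(y,\theta)-f(z,\theta))/r .$$

By (1) and G,

$$-1\le V\le W\le1,\qquad EV\ge0,\qquad EW\ge c,\qquad R(y,\theta)/r=W-V+EV.$$

Hence the event $\mathcal E_y=\{|\xi_s|\le\tau,\ R_s(y)\le5\tau r\}$ has probability zero unless $EV\le5\tau$, which we now assume. On this event the sample means satisfy $\bar W-\bar V\le5\tau$ and $\bar V\le6\tau$.

The point $(V,W)$ is the convex combination of $(-1,-1)$, $(1,1)$ and $(-1,1)$ with weights $(1-W)/2$, $(1+V)/2$ and $(W-V)/2$. Define $\lambda$ by $e^{-2\lambda}=1-c$, and put $\mu=\tau^{-1/2}$. Convexity of the exponential gives

$$Ee^{-\lambda V-\mu(W-V)}\le\frac{1-c}2e^{\lambda}+\frac{1+5\tau}2e^{-\lambda}+e^{\lambda-2\mu}=e^{-\lambda+o(1)} .$$

By Markov's inequality,

$$P(\mathcal E_y)\le e^{s(6\lambda+5\mu)\tau}e^{-\lambda s+o(s)}=(1-c)^{s/2}e^{o(s)},$$

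uniformly in $y$ and in the program. The sum over $Y$ is at most $\bigl((1-c)/a^{n-1}\bigr)^{s/2}e^{o(s)}$, which is summable in $s$.

2) Choose $\eta\in(0,1)$ so that $q=(1+2\eta)c$ satisfies $a^{n-1}<1-q$. After a translation, $2bB\subset X$ for some $b>0$. Write $x=(x',x_n)$ and put

$$\delta(x')=(|x'|-b)_+,\qquad
\phi(x')=\begin{cases}\eta(b^2-|x'|^2)/(2b),&|x'|\le b,\\-\eta\,\delta(x'),&|x'|>b.\end{cases}$$

The function $\phi$ is concave and $\eta$-Lipschitz.

*The caps.* Inside $\{|x'|<b\}$ choose disjoint closed balls of radii $b/(10s^2)$, one for each large $s$. In the ball with number $s$, pack $N_s$ disjoint closed balls of radius $\varrho_s$, where $\eta\varrho_s^2/(2b)=4a^s$. This is possible with

$$N_s=a^{-s(n-1)/2}e^{o(s)} .$$

Call these smaller balls generation $s$.

For a ball $i$ of generation $s$, let $l_i$ be the tangent affine function of $\phi$ at its center $z_i$, lowered by $4a^s$. For $|x'|\le b$ we have $\phi-l_i=\eta(\varrho_s^2-|x'-z_i|^2)/(2b)$. By concavity, $l_i<\phi$ exactly in the interior of ball $i$.

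For a set $T$ of balls, let $\phi_T$ be the pointwise infimum of $\phi$ and the $l_i$, $i\in T$. It is concave and $\eta$-Lipschitz. It equals $\phi$ outside the balls of $T$, and hence is nonnegative for $|x'|\le b$.

*The programs.* An observation is either a symbol $*$ or a set $T$. Put

$$f(x,*)=\frac{\sqrt{x_n^2+\delta^2}}{1+2\eta},\qquad
f(x,T)=\frac{\sqrt{(x_n-\phi_T)^2+\delta^2}-\phi_T}{1+2\eta}.$$

Both functions are 1-Lipschitz, and the first is convex. The numerator of the second equals $-x_n+\Lambda(x_n-\phi_T,\delta)$, where $\Lambda(u,v)=u+\sqrt{u^2+v^2}$. On $\{v\ge0\}$ the function $\Lambda$ is convex and nondecreasing in both arguments. So the second function is convex too.

Let $J=\{j_s\}$ contain one ball from each generation. Under $P_J$ the observation is $*$ with probability $1/2$. Otherwise it is a set $T$ that is disjoint from $J$ and contains every other ball independently with probability $q$. Put

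$$K_J=\{x\mid|x'|\le b,\ 0\le x_n\le\phi_{J^c}(x')\}\subset X.$$

Consider the quantity $(1+2\eta)\bigl(f(x,*)+f(x,T)\bigr)/2$.

- For $|x'|\le b$ it equals $\mathrm{dist}(x_n,[0,\phi_T(x')])$. Here $\phi_T(x')\ge\phi_{J^c}(x')$, with equality with probability at least $q$.
- For $|x'|>b$ we have $\phi_T\le0$. By the triangle inequality the quantity is at least $\sqrt{x_n^2+\delta^2}\ge\mathrm{dist}(x,K_J)$.

Therefore $F=0$ on $K_J$, and $F\ge q(1+2\eta)^{-1}\mathrm{dist}(\cdot,K_J)=c\,\mathrm{dist}(\cdot,K_J)$ everywhere. The program lies in $\mathcal P$ and has $X^*=K_J$.

*The error.* Suppose $J$ and $J'$ differ in generation $s$, and let $i=j_s$. The point $(z_i,\phi(z_i))\in K_J$ lies at height $4a^s$ above the graph of $l_i$, while $K_{J'}$ lies below that graph. So $\rho_H(K_J,K_{J'})\ge4a^s/\sqrt{1+\eta^2}>2a^s$. An estimate with error less than $a^s$ thus determines $j_s$.

Choose the $j_s$ independently and uniformly. Let $m$ be the number of sets among the first $s$ observations. Given which observations are sets, the generations are independent, so Lemma 4.6 applies to generation $s$. Splitting at $m=s/2+s^{2/3}$ and using Hoeffding's inequality gives

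$$P\{\rho_H(\hat X_s,K_J)<a^s\}\le e^{-2s^{1/3}}+\Bigl(\frac{a^{n-1}}{1-q}\Bigr)^{s/2}e^{o(s)} .$$

The right side is summable. By the Borel–Cantelli lemma and Fubini's theorem, almost every $J$ gives the required program. ■

## 5. Solid solution sets, the exact constant

From now on $\gamma>1$. Put

$$\kappa=\sup_{w>0}\frac{1-e^{-w}}{w^\beta},\qquad
u_s=\frac{(n-1)\beta}{2(\gamma-1)}\cdot\frac{\log s}{s},\qquad
r_s=\Bigl(\frac{2\kappa u_s^\beta}{c}\Bigr)^{1/(\gamma-1)} .$$

For $p=2$ we have $\kappa\approx0.638$. For $p=\infty$ we have $\kappa=1$ and

$$r_s=\Bigl(\frac{(n-1)\log s}{(\gamma-1)\,c\,s}\Bigr)^{1/(\gamma-1)}.$$

In all cases

$$r_s^{-(n-1)/2}=\exp\bigl((1+o(1))su_s\bigr),\qquad su_s\to\infty . \tag{4}$$

Once the linear noise has been cancelled, the problem resembles the estimation of the boundary of a support. There, too, errors smaller than $s^{-1/2}$ occur (see [9]).

**Theorem 5.8.** Let $\gamma>1$ and $2\le p\le\infty$. Suppose $X$ contains a ball of radius greater than $b>0$.

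1) For $\hat X_s=Z_s(s^{-1/4})$ and every $t>1$,

$$\inf_{\mathcal P_b}P\{X^*\subset\hat X_s,\ \rho_H(\hat X_s,X^*)<tr_s\}\to1 .$$

2) For every estimator and every $0<t<1$,

$$\inf_{\mathcal P_b}P\{X^*\subset\hat X_s,\ \rho_H(\hat X_s,X^*)<tr_s\}\to0,\qquad
\inf_{\mathcal P_b}P\{\rho_H(\hat X_s,X^*)<tr_s/2\}\to0 .$$

3) Suppose $X$ is $b'$-round for some $b'>b$. Then 2) holds with $\mathcal P_b^\circ$ in place of $\mathcal P_b$, and some estimator satisfies

$$\inf_{\mathcal P_b^\circ}P\{\rho_H(\hat X_s,X^*)<tr_s/2\}\to1\qquad\forall\,t>1 .$$

The estimator in 1) uses none of $\gamma,c,p,b$.

**Proof.** Write $u=u_s$ and $r=tr_s$, and let $s$ be large.

1) By Lemma 3.5 and $E|\xi_s|^2\le1/s$, we may replace $\hat X_s$ by the convex set $\{R_s=0\}\supset X^*$. Let $o+bB\subset X^*$. Choose $\eta\in(0,1)$ with $t(1-\eta D/b)>1$, and define $\chi>0$ by

$$1+\chi=\bigl(t(1-\eta D/b)\bigr)^{\gamma-1}.$$

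Take $Y$ from Lemma 3.4. Move each $y\in Y$ to $\tilde y=(1-\mu)y+\mu o$, where $\mu=\eta r/b$. Then $\tilde y\in X$ and $d(\tilde y)\ge r(1-\eta D/b)$.

If $y$ lies within $\eta r$ of a point $y'$, then $\tilde y$ is a convex combination of $y'$ and a point of $o+bB$. So if $\{R_s=0\}$ meets $S_r$, it contains some $\tilde y$. By (4), there are at most $\exp((1+o(1))su)$ points $\tilde y$.

Fix one of them and let $A=\{\theta\mid R(\tilde y,\theta)>0\}$. Since $g_0=0$, we have $R(\tilde y,\theta)\le2L\,d(\tilde y)1_A$. Hence G gives

$$E[L1_A]\ge\frac c2\,d(\tilde y)^{\gamma-1}\ge(1+\chi)\kappa u^\beta . \tag{5}$$

If $p=\infty$, this says that $P(A)\ge(1+\chi)u$. Then $P\{R_s(\tilde y)=0\}\le e^{-(1+\chi)su}$, and a union bound finishes the proof.

If $p<\infty$, we must first discard samples with too few large values of $L$. Put $\lambda=u^{1/p}/(\beta\kappa)$ and $\zeta=\log\max(1,\lambda L)$. The definition of $\kappa$ and Young's inequality give

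$$e^\zeta-1=\lambda L(1-e^{-\zeta})\le\frac1\beta(uL^p)^{1/p}\zeta^\beta\le\frac{uL^p}{p\beta}+\zeta .$$

Together with $e^\zeta\ge\lambda L$ and (5), this yields

$$E[e^\zeta1_{A^c}]\le1+E\zeta+\frac u{p\beta}-\frac{(1+\chi)u}\beta\le\exp\bigl(E\zeta-(1+\chi)u\bigr).$$

The event $\mathcal E=\{\sum_{k\le s}\zeta(\theta_k)\ge sE\zeta-\chi su/2\}$ does not depend on $\tilde y$. Since $\zeta^2\le(\lambda L)^p$, we have $E\zeta^2=O(u)$. Chebyshev's inequality gives $P(\mathcal E^c)=O(1/(su))\to0$. Markov's inequality, applied to $\prod_ke^{\zeta(\theta_k)}1_{A^c}(\theta_k)$, gives

$$P\bigl(\mathcal E\cap\{R_s(\tilde y)=0\}\bigr)\le e^{-(1+\chi/2)su}.$$

A union bound again finishes the proof.

2) Choose $\eta\in(0,1/2)$ with $(1-2\eta)^4\ge t^{\gamma-1}$. Choose $w>0$ with $(1-e^{-w})w^{-\beta}\ge(1-\eta)\kappa$. Put

$$q=1-e^{-w},\qquad\pi=(1-\eta)u/w,\qquad\ell=(1-2\eta)\pi^{-1/p}.$$

Then $\pi\to0$ and $\pi\ell\to0$, and

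$$2(1-\eta)\pi\ell q\ge(1-2\eta)^4\,2\kappa u^\beta\ge cr^{\gamma-1}. \tag{6}$$

*The caps.* Place the origin at the center of a largest ball in $X$. Fix $\alpha>0$ so small that $(1-\alpha)X\supset bB$ and $c\gamma(\alpha D)^{\gamma-1}\le\eta/2$. Put $b_0=\alpha b/2$. Fix a unit vector $e_0$, and let $\Gamma$ be the set of unit vectors $e$ with $\langle e,e_0\rangle\ge1-\eta$.

Choose unit vectors $e_1,\dots,e_N$ such that the caps

$$\Gamma_i=\{e\mid|e|=1,\ (b_0+r)\langle e_i,e\rangle>b_0\}$$

are disjoint subsets of $\Gamma$. Their angular radius is $O(\sqrt r)$. By (4) we can have $\log N\ge(1-o(1))su$.

For $T\subset\{1,\dots,N\}$ let

$$K_T=(1-\alpha)X+\mathrm{conv}\bigl(b_0B\cup\{(b_0+r)e_i\mid i\notin T\}\bigr)\subset X,$$

and let $h_T$ be its support function. On the unit sphere, adding $i$ to $T$ changes $h_T$ only in $\Gamma_i$. It lowers $h_T$ there by at most $r$, and by exactly $r$ at $e_i$.

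Write $K^j$ and $h^j$ for the body and support function when $T$ consists of all indices except $j$. Then $K^j\supset bB$, and $\Delta(K^i,K^j)\ge r$ for $i\ne j$.

*The programs.* Put $G_T(x)=\max_{e\in\Gamma}(\langle e,x\rangle-h_T(e))_+$ and

$$f(x,T)=\ell\bigl(2(1-\eta)G_T(x)-\langle e_0,x\rangle\bigr),\qquad
f(x,*)=\frac{\pi\ell}{1-\pi}\langle e_0,x\rangle+\eta\,\mathrm{dist}(x,K_\emptyset).$$

Under $P_j$ the observation is $*$ with probability $1-\pi$. Otherwise it is a set $T$ distributed as in Lemma 4.6.

Both functions are convex. Since $|2(1-\eta)e-e_0|\le1$ for $e\in\Gamma$, the first is $\ell$-Lipschitz. Hence for large $s$

$$\|L\|_{L^p}\le\pi^{1/p}\ell+\frac{\pi\ell}{1-\pi}+\eta\le1 .$$

The linear terms cancel in expectation, so

$$F(x)=2(1-\eta)\pi\ell\,EG_T(x)+(1-\pi)\eta\,\mathrm{dist}(x,K_\emptyset).$$

This function vanishes on $K^j$. Let $x\in X$ lie at distance $\delta>0$ from $K^j$. Then $\delta\le\alpha D$, and $\delta=\langle e,x\rangle-h^j(e)$ for some unit vector $e$. The function $v\mapsto cv^\gamma$ is $(\eta/2)$-Lipschitz on $[0,\alpha D]$. There are two cases.

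- Suppose $e$ lies in no $\Gamma_i$ with $i\neq j$. Then $h_\emptyset(e)=h^j(e)$, so $F(x)\ge\eta\delta/2\ge c\delta^\gamma$.
- Suppose $e\in\Gamma_i$ with $i\ne j$. Then $G_T(x)\ge\delta$ whenever $i\in T$, and $\mathrm{dist}(x,K_\emptyset)\ge(\delta-r)_+$. By (6), $F(x)\ge cr^{\gamma-1}\delta+\frac\eta2(\delta-r)_+\ge c\delta^\gamma$.

Thus the program lies in $\mathcal P_b$ and has $X^*=K^j$.

*The error.* Since $\Delta(K^i,K^j)\ge r$ for $i\neq j$, a given set $\hat X_s$ satisfies each of the two conditions in 2) for at most one $j$. Let $j$ be uniform. By Lemma 4.6, the average probability of each condition is at most $E\min(1,e^{wm}/N)$, where $m$ is binomial with parameters $s$ and $\pi$. Now $wm/(su)\to1-\eta$ in probability, while $\log N\ge(1-o(1))su$. So this expectation tends to 0.

3) If $X$ is $b'$-round, take $\alpha$ so that also $(1-\alpha)b'\ge b$. Then all $K^j$ are $b$-round, which proves the first claim.

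For the second claim, take

$$\hat X_s=\{x\mid x+(r_s/2)B\subset Z_s(s^{-1/4})\},$$

or $X$ if this set is empty. Let $X^*=K+bB$ and $t'>1$. If $X^*\subset Z_s(s^{-1/4})\subset X^*+t'r_sB$, comparison of support functions gives

$$K+(b-r_s/2)B\subset\hat X_s\subset X^*+(t'-1/2)r_sB .$$

The error is then at most $(t'-1/2)r_s$. Apply 1) with $1<t'<(1+t)/2$. ■

## 6. Arbitrary solution sets, the rate of convergence

If $X^*$ is thin, the linear noise cannot always be identified. We now find the thickness at which identification fails, and the rate that remains. Put

$$\delta_s=s^{-1/(2(\gamma-1))}.$$

For $p>2$ we have $r_s=o(\delta_s)$. The proof below selects $\tau$ by the method of Lepski [10], and its lower bounds use Le Cam's two-point argument.

**Theorem 6.9.** Let $\gamma>1$.

1) For $p=2$, the best rate on $\mathcal P$ is $(s/\log s)^{1/(2(\gamma-1))}$.

Suppose now that $p>2$ and $cD^{\gamma-1}<1$.

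2) The best rate on $\mathcal P$ is $1/\delta_s$.

3) Let $0<b_s\to0$. The best rate on $\mathcal P_{b_s}$ is $1/\delta_s$ if $b_s=O(\delta_s)$, and is $1/r_s$ if $b_s/\delta_s\to\infty$.

4) Let $0<c'<1$. If an estimator has a rate $\nu_s$ with $\nu_s\delta_s\to\infty$ on $\mathcal P(1,c',\infty)$, then it does not have the rate $1/\delta_s$ on $\mathcal P$.

**Proof.** *The rates of order $1/r_s$.* For $p=2$ we have $P\{|\xi_s|>\sigma_s\}\le1/(s\sigma_s^2)\to0$. By Lemma 3.5, the error of $U_s(\sigma_s)$ is at most $\omega(\sigma_s)=O(r_s)$ with probability tending to 1. Theorem 5.8 shows that no better rate exists. This proves 1).

If $p>2$ and $b_s/\delta_s\to\infty$, define $\tau_s$ by $\omega(\tau_s)=b_s$. Then $\sqrt s\,\tau_s\to\infty$, while $\sqrt s\,\sigma_s\to0$. By Lemma 3.5, the error of $Z_s(\tau_s)$ is at most $\omega(\sigma_s)=O(r_s)$ with probability tending to 1. This rate is best by Theorem 5.8, since for a fixed small $b$ we eventually have $\mathcal P_b\subset\mathcal P_{b_s}$.

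*The rate $1/\delta_s$ is attained for $p>2$.* Put $U^i=U_s(i/\sqrt s)$ and $\omega_i=\omega(i/\sqrt s)$. Let $\hat\jmath$ be the least integer $j\ge1$ such that $\Delta(U^i,U^j)\le\omega_i$ for all $i\ge j$. It exists because $\omega_j\ge D$ for large $j$. Take $\hat X_s=U^{\hat\jmath}$.

Let $J=\max(1,\lceil\sqrt s\,|\xi_s|\rceil)$. For large $s$, on the event of Lemma 3.5,

$$X^*\subset U^J\subset U^i\subset X^*+\omega_iB\qquad\forall\,i\ge J .$$

Hence $\hat\jmath\le J$. It follows that $\Delta(\hat X_s,X^*)\le\omega_J$ and $\Delta(X^*,\hat X_s)\le\Delta(U^J,U^{\hat\jmath})\le\omega_J$. Finally, $\omega_J=(16J/c)^{1/(\gamma-1)}\delta_s$, and $P\{J>j\}\le j^{-2}$ for integers $j\ge1$. This gives the rate $1/\delta_s$ on $\mathcal P$.

*The remaining lower bounds.* Let the origin be interior to $X$. Fix $t>0$ and $\lambda\in(cD^{\gamma-1},1)$. Put

$$\chi=1-cD^{\gamma-1}/\lambda,\qquad b=t\delta_s,\qquad\sigma=c\chi^{-\gamma}b^{\gamma-1}=O(s^{-1/2}).$$

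Let $Q$ be either $[-b,b]^n$ or $[0,b]^n$. For $\theta=\pm1$ put

$$f(x,\theta)=\lambda\,\mathrm{dist}(x,Q)+\sigma(x_1)_++\tfrac12(1-\lambda)\theta x_1 .$$

For large $s$ we have $Q\subset X$, and $f$ is convex and 1-Lipschitz. Let $E\theta=0$ under $P_+$, and let $E\theta=-2\sigma/(1-\lambda)$ under $P_-$. Then

$$F_\pm(x)=\lambda\,\mathrm{dist}(x,Q)+\sigma(\pm x_1)_+,\qquad X^*_\pm=Q\cap\{\pm x_1\le0\},\qquad\rho_H(X^*_+,X^*_-)=b .$$

To check G, put $m=\min((\pm x_1)_+,b)$, so that $d(x)\le\mathrm{dist}(x,Q)+m$. If $m\le\chi d(x)$, then $F_\pm(x)\ge\lambda(1-\chi)d(x)\ge c\,d(x)^\gamma$. Otherwise $F_\pm(x)\ge\sigma m\ge c\chi^{-\gamma}m^\gamma\ge c\,d(x)^\gamma$.

The likelihood ratio $dP_+^s/dP_-^s$ has second moment $(1+O(1/s))^s=O(1)$ under $P_-^s$. So events whose $P_-^s$-probability tends to 0 also have $P_+^s$-probability tending to 0. Consequently, along any subsequence,

$$\rho_H(\hat X_s,X^*_-)/\delta_s\to0\ \text{ in }P_-^s\text{-probability}
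\quad\Longrightarrow\quad
P_+^s\{\rho_H(\hat X_s,X^*_+)\ge t\delta_s/2\}\to1 . \tag{7}$$

Take $Q=[-b,b]^n$. By (7), on classes containing both programs no estimator has a rate $\nu_s$ with $\nu_s\delta_s$ unbounded. Both programs lie in $\mathcal P_{t\delta_s/2}$, and $t$ is arbitrary. This completes 2) and 3).

Take $Q=[0,b]^n$ and $\lambda\ge c'$. Then $X^*_-=Q$ and $F_-\ge\lambda\,\mathrm{dist}(\cdot,Q)$. So the program with law $P_-$ lies in $\mathcal P(1,c',\infty)$. For an estimator as in 4), the conclusion of (7) therefore holds for every $t$. This excludes the rate $1/\delta_s$ on $\mathcal P$. ■

**Remark 6.10.** In Sections 5 and 6 the unfavorable program may depend on $s$, whereas in Theorem 4.7 it does not. We have not determined the exact geometric factor for $\gamma=1$ and $p<\infty$. Nor have we determined the exact constant on $\mathcal P_b$ for estimators that need not cover $X^*$. Theorem 5.8 places their best error asymptotically between $r_s/2$ and $r_s$.
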